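# Noise Before or After Sampling: A Complete Comparison for Reliable Recovery

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A sampling device is usually built before anyone knows which signals it will see or what will be asked about them. It is therefore useful to know when one device is better than another for every purpose.

In his thesis on noisy linear projections, Reeves [1] distinguishes noise added to the signal (*observation noise*) from noise added to the samples (*sampling noise*). He computes the error of the best linear estimator with known support, and his plots show that observation noise does less harm when there are fewer samples than unknowns. He leaves open its effect on support recovery.

We ask a broader question. Can a calculation for linear estimators decide which of two sampling systems is better for *all* signal classes and *all* recovery tasks? We show that it can, under the criterion of success used in [1], which is an exponentially small probability of error.

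### 1.1 Our Contributions

Let $n$ be the signal dimension and $\rho$ the sampling rate. We allow any signal class of bounded power, stochastic or worst-case, and any task whose answer has $o(n^2)$ bits.

- **One linear problem decides all the others:** A system solves every task that a second system solves if and only if it is at least as good for linear estimation of white signals, at every power up to the given bound (Theorems 3.1 and 4.1).

- **Noise before sampling is never worse:** At equal variance and equal rate $\rho<1$, whatever can be recovered under sampling noise can be recovered under observation noise (Theorem 5.1). This includes partial support recovery.

- **Its advantage has an exact limit:** Sampling noise at rate $2-2\sqrt{1-\rho}$ is always at least as good as observation noise at rate $\rho$. No smaller rate has this property (Theorem 5.1).

- **Long answers reverse the comparison:** For every $\vartheta>0$, some task with an answer of $\vartheta n^2$ bits can be solved under sampling noise but not under observation noise (Theorem 3.2).

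These results are information-theoretic. Our estimators know the signal class, and we make no claim about their running time.

### 1.2 Overview of Related Work

The distinction between the two noises is developed in [1, 2]. Aeron, Saligrama and Zhao [3] give order-wise bounds for both models. Arias-Castro and Eldar [4] show that the models are approximately equivalent after rescaling the noise. That rescaling is already built into our normalization, so we study the difference that remains.

After whitening, observation noise is the same as sampling noise with orthonormal sampling vectors. Orthogonal and Gaussian matrices have been compared by the replica method [5], for convex estimators [6], and for message passing [7, 8]. The closest comparison is that of Ma, Yuan and Ping [7], who order two state evolutions for an i.i.d. prior. Our Lemma 4.1 is a relative of their inequality. Li et al. [9] prove the replica formula for rotationally invariant matrices and i.i.d. priors under a high-temperature condition. These works concern particular priors, losses or algorithms.

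For i.i.d. priors, the idea that Gaussian sampling acts like white noise is the decoupling principle [10]. The associated mutual information formula was proved in [11, 12] and placed in a general framework in [13]. We need a version for dependent priors as a tool (Lemma B.4). Its proof combines the one-sample increments of [11] with the Hamilton–Jacobi viewpoint [14] and a classical uniqueness argument [15, §3.3]. Lemma 4.4 uses Gaussian conditioning as in message passing [16], and (4.6) is a form of the Thouless–Anderson–Palmer equation (see [9]).

Comparing experiments over all decision problems, or over those with a given number of actions, goes back to Blackwell [17]. Fixed linear designs were ordered by Hansen and Torgersen [18]. The scale $n^2$ also appears in memory-bounded regression [19], and our use of concentration at that scale was suggested by Subag's multi-replica method [20]. We know of no earlier characterization of the order studied here.

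## 2 Problem Setup

A sequence of events is *negligible* if its probability is at most $e^{-cn}$ for some $c>0$ and all large $n$. Its complement then holds *with overwhelming probability* (w.o.p.). We write $A_n\doteq B_n$ if, for every $\delta>0$, $|A_n-B_n|\le\delta$ w.o.p. The letter $\xi$ always denotes a fresh standard Gaussian vector.

### 2.1 Sampling Systems

**Definition 2.1.** The system $\mathcal S=(\rho,\sigma_o^2,\sigma^2)$ reveals $\Phi$ and

$$y=\Phi(x+\sigma_o w_o)+\sigma w .$$

Here $\Phi\in\mathbb R^{m\times n}$ has i.i.d. $\mathcal N(0,1/n)$ entries, $m/n\to\rho>0$, and $w_o,w$ are standard Gaussian. The variables $x,\Phi,w_o,w$ are independent. We require either $\sigma>0$, or $\sigma_o>0$ and $\rho<1$.

This is model (5.1) of [1] with Gaussian noise.

**Definition 2.2.** For $p\ge0$, put $q=p+\sigma_o^2$ and let $\tau>0$ be the unique solution of

$$\rho=\frac{\sigma^2}{\tau}+\frac{q}{q+\tau}. \tag{2.1}$$

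The *effective noise* of the system is $N(p)=\sigma_o^2+\tau$.

Equation (2.1) is the Tse–Hanly equation (see [21]). The function $N$ is continuous in all parameters and strictly increasing in $p$ and $\sigma^2$. As we check in Section 3.3.1,

$$D(p)=\frac{N(p)}{p+N(p)}$$

is the limiting normalized error of the best linear estimator for a white signal of power $p$.

### 2.2 Signal Classes

**Definition 2.3.** Let $P>0$. A *non-stochastic class of power $P$* is a sequence of subsets of $\{x:\|x\|^2\le Pn\}$. A *stochastic class of power $P$* is a sequence of priors under which $\|x\|^2\le Pn$ w.o.p.

Examples are the Gaussian class of [1], and its bounded class restricted to a ball. No independence or sparsity is assumed.

### 2.3 Recovery Tasks

**Definition 2.4.** A *task* consists of finite answer sets $\mathcal A_n$ and, for each $\theta\in\mathcal A_n$, a Borel set $\mathrm{Bad}(\theta)$ of signals for which $\theta$ is wrong. The task is *subquadratic* if $\log|\mathcal A_n|=o(n^2)$.

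A system *solves* the task if some estimator, possibly randomized, has negligible probability of error. For a non-stochastic class this refers to the worst signal in the class.

Support recovery under any distortion measure is subquadratic. So are estimation on a fine grid and decoding with lists of length $o(n/\log n)$ from that grid.

**Definition 2.5.** System $\mathcal S_1$ *dominates* $\mathcal S_2$ at power $P$, written $\mathcal S_1\succeq_P\mathcal S_2$, if on every class of power $P$ it solves every subquadratic task that $\mathcal S_2$ solves.

## 3 Dominance: Necessary Conditions

### 3.1 Results

**Theorem 3.1.** *If $\mathcal S_1\succeq_P\mathcal S_2$, then $N_1(p)\le N_2(p)$ for all $p\in[0,P]$.*

**Theorem 3.2.** *Let $0<\rho<1$ and $\sigma,P,\vartheta>0$. There are a class of power $P$ and a task with at most $2^{\vartheta n^2}$ answers for large $n$, such that $(\rho,0,\sigma^2)$ solves the task while every estimator for $(\rho,\sigma^2,0)$ has negligible probability of success.*

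### 3.2 Discussion

We will prove that $(\rho,\sigma^2,0)$ dominates $(\rho,0,\sigma^2)$. Theorem 3.2 shows that the restriction to subquadratic tasks cannot be weakened. It also shows that this dominance cannot be proved by simulating the data of the second system from the first, since a simulation would transfer every task.

### 3.3 Proofs

#### 3.3.1 Proof of Theorem 3.1

Suppose $N_1(p)>N_2(p)$ for some $p\in[0,P]$. By continuity we may take $0<p<P$. Let $x\sim\mathcal N(0,pI)$. In either system the posterior is Gaussian, with mean $\hat x$ and covariance

$$\Sigma=pI-p^2\Phi^T(q\Phi\Phi^T+\sigma^2I)^{-1}\Phi .$$

By Lemma A.1(d), or directly when $\sigma=0$,

$$\operatorname{tr}\Sigma/n\doteq p-p^2/(q+\tau)=pD(p).$$

Since $\Sigma\preceq pI$, we also have $\|x-\hat x\|^2/n\doteq pD(p)$.

Choose $d$ with $pD_2(p)<d<pD_1(p)$. The answers are the points of $n^{-1}\mathbb Z^n$ of norm at most $3\sqrt{Pn}$, and $\theta$ is correct if $\|x-\theta\|^2\le dn$. System 2 solves this task by rounding $\hat x$. A Gaussian measure gives the most mass to a ball of given radius when the ball is centered at the mean (Anderson's inequality). So every estimator for system 1 has negligible probability of success. □

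#### 3.3.2 Proof of Theorem 3.2

Let $x\sim\mathcal N(0,pI)$ with $p=P/2$. Choose $d$ and $\delta>0$ so that

$$d_0:=\Big(\frac1p+\frac{1+\rho}{\sigma^2}\Big)^{-1}<d<d_1:=\Big(\frac1p+\frac1{\sigma^2}\Big)^{-1},\qquad \sqrt{d_0}+\delta\sqrt p<\sqrt d .$$

Let $k=\lfloor\varepsilon n\rfloor$. The $k\times n$ matrices with orthonormal rows have a $\delta$-net in operator norm of size at most $(1+2/\delta)^{kn}$. An answer is a matrix $V$ in this net together with a point $b\in n^{-1}\mathbb Z^k$ of norm at most $3\sqrt{Pn}$. It is correct if $\|Vx-b\|^2\le dk$.

For small $\varepsilon$ there are at most $2^{\vartheta n^2}$ answers, and w.o.p. $\Phi^T\Phi$ has $k$ eigenvalues above $1+\rho$. Under sampling noise, take $V$ within $\delta$ of the matrix of their eigenvectors. The posterior covariance of $Vx$ then has norm at most $(\sqrt{d_0}+\delta\sqrt p)^2<d$. Rounding $V\hat x$ solves the task.

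Under observation noise, reveal the entire noisy signal. The posterior covariance of $Vx$ is then $d_1I$ for every $V$. The probability of success is at most $\mathbb P\{d_1\chi^2(k)\le dk\}$, which is negligible. □

## 4 Dominance: Sufficient Conditions

This section proves the converse of Theorem 3.1. We compare each system with the white noise observation $x_\gamma=x+\xi/\sqrt\gamma$, at a signal-to-noise ratio (SNR) $\gamma$ that depends on the signal.

### 4.1 Effective SNRs

Fix priors supported on $\|x\|^2\le Pn$ and a system with $\sigma>0$.

**Definition 4.1.** The *profile* of a signal $x$ is

$$F_{n,x}(\gamma)=\tfrac1n\,\mathrm{KL}\big(\mathbb P_{x_\gamma|x}\,\big\|\,\mathbb P_{x_\gamma}\big),\qquad F_{n,x}(0)=0 .$$

Gaussian integration by parts gives $F_{n,x}'(\gamma)=\frac1{2n}\mathbb E\big[\|x-\mathbb E[x|x_\gamma]\|^2\,\big|\,x\big]\in[0,2P]$.

Let $\mathcal K$ be the set of concave functions $F$ on $[0,\infty)$ with $F(0)=0$ and $0\le 2F'(\gamma)\le P/(1+\gamma P)$. This set is compact in the metric $d(F_1,F_2)=\sum_{k\ge1}2^{-k}\min\{1,\sup_{[0,k]}|F_1-F_2|\}$.

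Put $B=(\sqrt P+2\sigma_o)^2$ and $\gamma(s)=s/(1+\sigma_o^2s)$. For $F\in\mathcal K$ and $t,r\ge0$, define

$$\tilde F(s)=F(\gamma(s))+\tfrac12\log(1+\sigma_o^2s),\qquad g(a)=\tfrac12\big(a\sigma^2-1-\log(a\sigma^2)\big),$$

$$f_F(t,r)=\min_{a>0}\big\{\tilde F(r+ta)+t\,g(a)\big\}. \tag{4.1}$$

Both $\tilde F$ and $f_F(t,\cdot)$ are concave and nondecreasing. Let $a$ be a minimizer at $(t,r)$ with $t>0$, and put $s=r+ta$ and $\mu=1/a-\sigma^2$. A concave function plus a smooth function is differentiable at any local minimum, so

$$2\tilde F'(s)=\mu\in[0,B]. \tag{4.2}$$

The smooth function $(t',r')\mapsto\tilde F(s)+t'g((s-r')/t')$ lies above $f_F$ near $(t,r)$ and touches it there. Hence

$$\mu/2\text{ is a supergradient of }f_F(t,\cdot)\text{ at }r . \tag{4.3}$$

By (4.2), minimizers lie in $[1/(\sigma^2+B),1/\sigma^2]$. When $F,t,r,\sigma$ converge, with $t,\sigma$ staying away from zero, limits of minimizers are minimizers.

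**Definition 4.2.** The set of *effective SNRs* of $F$ is

$$\Gamma(F)=\{\gamma(\rho a):a\text{ minimizes (4.1) at }(\rho,0)\}.$$

### 4.2 Results

**Theorem 4.1.** *If $N_1(p)\le N_2(p)$ for all $p\in[0,P]$, then $\mathcal S_1\succeq_P\mathcal S_2$.*

The proof rests on three lemmas, in which all systems have $\sigma>0$.

**Lemma 4.1.** *If $N_1<N_2$ on $[0,P]$, then $\min\Gamma_1(F)>\max\Gamma_2(F)$ for every $F\in\mathcal K$.*

**Lemma 4.2.** *Fix a system and an integer $L\ge3$. Let $\Gamma^-$ refer to the same system with its rate lowered to $\rho(L-2)/(L+1)$, and put $\mathcal K_\gamma=\{F\in\mathcal K:\min\Gamma^-(F)\le\gamma\}$. There are a finite set $\mathcal G\subset(0,\infty)$ and a randomized function $(\hat\gamma,\hat x)\in\mathcal G\times\mathbb R^n$ of $(\Phi,y)$ such that:*

*(i) for $\gamma\in\mathcal G$, if $\{(x,x_\gamma)\in A_n\}$ is negligible, then so is $\{\hat\gamma=\gamma,\ (x,\hat x)\in A_n\}$;*

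*(ii) for every $\eta>0$, $d(F_{n,x},\mathcal K_{\hat\gamma})\le\eta$ w.o.p.*

**Lemma 4.3.** *Suppose a system solves a subquadratic task. Let $\mathcal K'\subset\mathcal K$ be closed, and let $\gamma_0>\max\Gamma(F)$ for every $F\in\mathcal K'$. Then there are $\eta>0$ and an estimator based on $x_{\gamma_0}$ for which $\{\text{error},\ d(F_{n,x},\mathcal K')\le\eta\}$ is negligible.*

### 4.3 Discussion

Lemma 4.2 says that a system can manufacture a white noise observation at nearly its effective SNR. Lemma 4.3 says that such an observation can replace the system, and it is the main step.

The reason for Lemma 4.3 is as follows. The posterior depends on the data through two vectors and the matrix $\Phi$. The vectors can be recovered from white noise data. An answer with $o(n^2)$ bits constrains $\Phi$ so weakly that a typical matrix can be made compatible with it by a small perturbation plus a perturbation of rank $o(n)$. The posterior hardly notices either one.

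### 4.4 Proofs

The proofs use Appendices A and B, which do not depend on this subsection. We write as if $m=\rho n$ and all batch sizes were integers. Correcting this changes rates and SNRs by $o(1)$. Such changes affect neither the limits in Appendix B nor, by Lemma A.3, the negligible events of a white noise observation.

#### 4.4.1 Proof of Theorem 4.1

*Reduction to stochastic classes.* For a dominated family and a finite answer set, the minimax error of randomized estimators is the supremum of the Bayes errors of finitely supported priors [22, §46]. Given a non-stochastic class, choose priors whose Bayes error for $\mathcal S_1$ is at least half the minimax error. System $\mathcal S_2$ solves the task under these priors, so the stochastic case implies the other. We may also condition the priors on $\|x\|^2\le Pn$.

*Reduction to strict inequality.* Given $(x,\Phi)$, the covariance of $y$ in $\mathcal S_2$ is at least $\lambda I$ w.o.p., for some $\lambda>0$. Increase $\sigma_2^2$ by $\eta<\lambda$. On this event the new and old densities satisfy

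$$\int p_{\rm new}^2/p_{\rm old}\le(1-\eta^2/\lambda^2)^{-m/2}.$$

By Cauchy–Schwarz, the task is still solved when $\eta$ is small. Now $N_1<N_2$ on $[0,P]$. This persists if system 1 adds a little noise to its own samples, so we may assume $\sigma_1,\sigma_2>0$. It also persists at the lowered rate $\rho_1(L-2)/(L+1)$ when $L$ is large.

*Conclusion.* Apply Lemma 4.2 to $\mathcal S_1$. Each $\mathcal K_\gamma$ is closed, and Lemma 4.1 gives $\max\Gamma_2(F)<\gamma$ on it. Lemma 4.3, applied to $\mathcal S_2$, supplies an estimator for each $\gamma\in\mathcal G$. Apply the one indexed by $\hat\gamma$ to $\hat x$. By (i), (ii) and a union bound over $\mathcal G$, its error is negligible. □

#### 4.4.2 Proof of Lemma 4.1

Put $s=\rho a$ and $\gamma=\gamma(s)$. The objective in (4.1) at $(\rho,0)$ becomes $F(\gamma)+G(\gamma)$, where $G=\frac12\log(1+\sigma_o^2s)+\rho g(s/\rho)$. Differentiation gives

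$$1+2\gamma G'(\gamma)=(1+\sigma_o^2s)(1-\rho+\sigma^2s).$$

With $\tau=1/s$, equation (2.1) says that the right side equals $1/(1+\gamma p)$. Therefore

$$\gamma=1/N(p)\iff -2G'(\gamma)=p/(1+\gamma p).$$

At a minimizer, $F'=-G'$. By the definition of $\mathcal K$, every effective SNR thus equals $1/N(p)$ for some $p\in[0,P]$.

Suppose $\gamma_i\in\Gamma_i(F)$ and $\gamma_1\le\gamma_2$. Every $\gamma\in[\gamma_1,\gamma_2]$ lies in $[1/N_1(P),1/N_2(0)]$. So $1/\gamma=N_1(p_1)=N_2(p_2)$ for some $p_1,p_2\in[0,P]$, and $N_1<N_2$ forces $p_1>p_2$. Hence $G_1'<G_2'$ on $[\gamma_1,\gamma_2]$.

If $\gamma_1=\gamma_2$, this contradicts $G_1'=-F'=G_2'$. Otherwise, adding the two optimality inequalities gives $G_2(\gamma_2)-G_2(\gamma_1)\le G_1(\gamma_2)-G_1(\gamma_1)$, which is again a contradiction. □

#### 4.4.3 Proof of Lemma 4.2

We use the notation of Appendix B. There $u$ is the noisy signal, truncated so that $\|u\|^2\le Bn$. The data $Y(t,r)$ consist of $tn$ samples of $u$ and an observation $z_r\sim\mathcal N(ru,rI)$.

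*Conversion at level $a>0$.* Start from $Y(\rho,r)$, where $r\ge\kappa>0$. Split the samples into $L$ batches $(\Phi_i,y_i)$ of size $\varepsilon n$, with $\varepsilon=\rho/L$, and put $\hat z_0=z_r$.

At step $i$, treat $\hat z_{i-1}$ and batches $i+1,\dots,L$ as data $Y(\rho-i\varepsilon,\,r+(i-1)\varepsilon a)$. Let $c_i$ be the estimator of Lemma B.3(a) applied to them. Put

$$R_i=y_i-\Phi_ic_i,\qquad \hat\nu_i=\|R_i\|^2/(\varepsilon n).$$

Abort if $a\hat\nu_i>1$. Otherwise set

$$\hat z_i=\hat z_{i-1}+\varepsilon a\,c_i+a\Phi_i^TR_i+\sqrt{\varepsilon a(1-a\hat\nu_i)}\;\xi_i . \tag{4.4}$$

Finally, let $c_{L+1}$ be the same type of estimator applied to $\hat z_L$, treated as $Y(0,r+\rho a)$. For the analysis only, an aborted step is completed with the increment $\varepsilon au+\sqrt{\varepsilon a}\,\xi_i$.

**Lemma 4.4.** *(i) The law of $(x,u,\hat z_i,\text{batches }i+1,\dots,L)$ is equivalent, in the sense of Appendix A, to that of $(x,u,Y(\rho-i\varepsilon,r+i\varepsilon a))$.*

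*(ii) On a piece (Definition B.1), let $a'$ minimize (4.1) at $(\rho-2\varepsilon,r-\kappa)$, and suppose $(1-1/L)a'\le a<a'$. Then for every $\delta>0$, w.o.p. no step aborts and*

$$\|u-c_i\|^2/n\le1/a'-\sigma^2+\delta\qquad(1\le i\le L+1).$$

*Proof.* (i) By induction and Lemma A.3, it suffices to treat one step started from the exact law. Condition on $x,u$ and $c_i$, and on the data used to compute $c_i$. Put $v=u-c_i$ and $\nu=\sigma^2+\|v\|^2/n$. Then $R_i\sim\mathcal N(0,\nu I)$, so $\hat\nu_i\doteq\nu$.

Given $R_i$, the rows of $\Phi_i$ are independent Gaussian vectors. Row $j$ has mean $R_{ij}v/(n\nu)$ and covariance $(I-vv^T/(n\nu))/n$. If the step does not abort, the increment in (4.4) therefore has law

$$\mathcal N\Big(\varepsilon au+\varepsilon a\big(\tfrac{\hat\nu_i}\nu-1\big)v,\ \ \varepsilon a\big(I-a\hat\nu_i\tfrac{vv^T}{n\nu}\big)\Big).$$

This differs from $\mathcal N(\varepsilon au,\varepsilon aI)$ only in the direction of $v$. There the variance is multiplied by a factor in $[\sigma^2/(\sigma^2+4B),1]$, and the mean moves by an amount $\Delta$ with $\Delta^2/n\doteq0$. The log likelihood ratio, divided by $n$, is thus $\doteq0$ under both laws. Lemma A.3 applies.

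(ii) Put $\rho'=\rho-2\varepsilon$ and $r_t=r-\kappa+(\rho'-t)a'$. For $0<t\le\rho'$, the value $a'$ is also a minimizer at $(t,r_t)$. Indeed, if $a''$ did better there, then by convexity of $g$ the average $(ta''+(\rho'-t)a')/\rho'$ would do better at $(\rho',r-\kappa)$. By (4.2), (4.3) and Lemma B.4,

$$2\partial_r^+f(t,r_t)\le1/a'-\sigma^2\qquad(0\le t\le\rho').$$

Lemma B.3(a) bounds the error of $c_i$ by $2\partial_r^+f$ at the point $\big((\rho-i\varepsilon)^+,\,r-\kappa+(i-1)\varepsilon a\big)$. This point is coordinatewise at least some $(t,r_t)$. Take $t=\rho'$ for $i=1$ and $t=0$ for $i=L+1$. For the other $i$, take $t=\rho-i\varepsilon$ and use $(i-2)a'\le(i-1)a$.

Since $\partial_r^+f$ is nonincreasing in both variables, the error bound follows from (i). Then $\hat\nu_i\le1/a'+2\delta<1/a$ w.o.p. for small $\delta$, so no step aborts. □

To prove Lemma 4.2, split the samples into $L+1$ batches of size $\varepsilon n$, where now $\varepsilon=\rho/(L+1)$. Convert the first batch as in (4.4), with center $0$ and level $1/(\sigma^2+B+1)$. This does not abort w.o.p., and by the proof of (i) it gives a vector equivalent to $z_r$ for some $r>0$.

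Use this vector and the remaining batches, with $\kappa=r$, to run the conversion at each level

$$a_j=\sigma^{-2}(1-1/L)^j,\qquad 1\le j\le J,$$

where $J$ is chosen so that $a_J<1/(\sigma^2+B)$. Take the largest level $\hat a$ that does not abort. Put $\hat s=r+L\varepsilon\hat a$, and output $\hat\gamma=\gamma(\hat s)$ and $\hat x=\hat z_L/\hat s$. If every level aborts, output anything.

On a piece with limit profile $F$, let $a'$ be a minimizer at $((L-2)\varepsilon,0)$. Some $a_j$ lies in $[(1-1/L)a',a')$, and that level does not abort w.o.p. Then $\hat s\ge(L-2)\varepsilon a'$, so $F\in\mathcal K_{\hat\gamma}$. Lemma B.2(a) now gives (ii), and shows that the abort of all levels is negligible.

For fixed $s$, the vector $z_s/s$ agrees w.o.p. with a copy of $x_{\gamma(s)}$. So (i) follows from Lemma 4.4(i). □

#### 4.4.4 Proof of Lemma 4.3

We first show that two vectors can replace the data. This is the only place where the number of answers is used.

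**Lemma 4.5.** *Let $(x,u)$ have any law with $\|u\|^2\le Bn$. Suppose a subquadratic task can be answered from $Y=Y(\rho,r)$ with error at most $e^{-\lambda n}$. There is $\delta_0>0$, depending only on $\lambda,B,\rho,\sigma$, with the following property.*

*Let $T=(c,\ell)$ be a randomized function of $Y$ with $e^{o(n^2)}$ values and $\|c\|^2\le4Bn$. Assume that*

*(a) $\|z_r+\Phi^T(y-\Phi c)/\sigma^2-\ell\|\le\delta_0\sqrt n$ w.o.p.;*

*(b) for each sequence of orthogonal projections $\Pi=\Pi(Y,T)$ of rank $o(n)$, $\|\Pi(u-c)\|\le\delta_0\sqrt n$ w.o.p.*

*Then some function of $T$ has negligible error.*

*Proof.* Let $\hat\theta(Y)$ be the Bayes estimator. Let $Q_Y$ be the posterior of $(x,u)$ given $Y$, which is also the posterior given $(Y,T)$. Its density relative to the prior is proportional to the exponential of

$$\big\langle z_r+\Phi^T(y-\Phi c)/\sigma^2,\,u\big\rangle-\frac{\|\Phi(u-c)\|^2}{2\sigma^2}-\frac r2\|u\|^2. \tag{4.5}$$

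Let $M_n=e^{o(n^2)}$ be the number of possible pairs $(T,\theta)$. Put

$$d_n^2=8(n+\log M_n)/n,\qquad k_n=\lceil d_n^2/\delta_0^2\rceil=o(n).$$

Call an outcome $(Y,T)$ *good* if $\|\Phi\|\le2+\sqrt\rho$, the inequality in (a) holds, $Q_Y(\mathrm{Bad}(\hat\theta))\le e^{-\lambda n/2}$, and

$$\sup_{\operatorname{rank}\Pi\le k_n}Q_Y\{\|\Pi(u-c)\|>\delta_0\sqrt n\}\le e^{-\lambda'n}.$$

For some $\lambda'>0$ the outcome is good w.o.p., by Markov's inequality. For the last condition, apply (b) to a projection, chosen from a countable dense family, that attains at least half the supremum.

Call a pair $(T_0,\theta)$ *heavy* if $\mathbb P\{\text{good},\,T=T_0,\,\hat\theta=\theta\}\ge e^{-n}/M_n$. The new estimator outputs any $\theta$ for which $(T,\theta)$ is heavy. Such a $\theta$ exists w.o.p.

For a heavy pair, consider the set of matrices that occur in good outcomes with these values. Its closure has Gaussian measure at least $e^{-n}/M_n$. By Lemma A.1(c), $\Phi$ is at Frobenius distance at least $d_n$ from it with probability at most $e^{-n}/M_n$. Take a union bound over heavy pairs. It follows that w.o.p., for the chosen $\theta$, there is a good outcome $(Y',T)$ with the same $T$ such that

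$$\hat\theta(Y')=\theta,\qquad \|\Phi-\Phi'\|_F<d_n .$$

Let $\Pi$ project onto the right singular vectors of $\Phi-\Phi'$ with singular value above $\delta_0$. Its rank is at most $k_n$. On the set $\mathcal U=\{\|\Pi(u-c)\|\le\delta_0\sqrt n\}$ we have $\|(\Phi-\Phi')(u-c)\|=O(\delta_0\sqrt n)$. Together with (a), this shows that the exponents (4.5) for $Y$ and $Y'$ differ on $\mathcal U$ by at most $C\delta_0n$, where $C=C(B,\rho,\sigma)$. Since both outcomes are good,

$$Q_Y(\mathrm{Bad}(\theta))\le Q_Y(\mathcal U^c)+e^{2C\delta_0n}Q_{Y'}(\mathrm{Bad}(\theta)\mid\mathcal U)\le e^{-\lambda'n}+2e^{2C\delta_0n-\lambda n/2}.$$

The left side is the conditional probability of error given $(Y,T)$. Take $\delta_0=\lambda/(8C)$. □

We now prove Lemma 4.3 in four steps. Write $\|\cdot\|_\infty$ for the supremum norm on $[0,\gamma_0]$.

**Localizing the profile.** Fix $F_0\in\mathcal K'$ and put

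$$H_n(\eta)=\{d(F_{n,x},\mathcal K')\le\eta,\ \ \|F_{n,x}-F_0\|_\infty\le\eta\}.$$

We claim that for some $\eta>0$, some estimator based on $x_{\gamma_0}$ makes $\{\text{error}\}\cap H_n(\eta)$ negligible.

Suppose not. Diagonalization gives a subsequence and $\eta_n\to0$ such that, with $H_n=H_n(\eta_n)$, the least possible probability of $\{\text{error}\}\cap H_n$ is $e^{-o(n)}$. Condition on $H_n$. The system still solves the task, with some exponent $\lambda>0$. We obtain a contradiction by solving the task from $x_{\gamma_0}$.

**Lower bounds on the estimation errors.** Every piece inside $H_n$ has a limit profile in $\mathcal K'$ that equals $F_0$ on $[0,\gamma_0]$. By compactness, for $(t,r,\sigma')$ near $(\rho,0,\sigma)$, all minimizers for all $F\in\mathcal K'$ satisfy $\gamma(r+ta)<\gamma_0$. In this neighborhood, all these pieces therefore have the same function $f$ and the same minimizers.

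Fix a small $r>0$ at which $f(\rho,\cdot)$ is differentiable, and put $\mu=2\partial_rf(\rho,r)$. By (4.3), the minimizer there is unique and equals $a_*=1/(\sigma^2+\mu)$. Minimizers at nearby parameters converge to $a_*$.

Let a superscript $\kappa$ indicate that $\sigma^{-2}$ is increased by $\kappa$. Then $f^\kappa-f\ge\rho[g^\kappa(a^\kappa)-g(a^\kappa)]$, so

$$\liminf_{\kappa\downarrow0}\frac{2(f^\kappa-f)}\kappa\ge\rho\sigma^2(1-a_*\sigma^2)=\frac{\rho\sigma^2\mu}{\sigma^2+\mu}=:\mu_y .$$

By Lemmas B.2(a) and B.3, for every $\delta>0$, any estimators $c,b$ based on $Y(\rho,r)$ satisfy w.o.p.

$$\|u-c\|^2/n\ge\mu-\delta,\qquad\|\Phi u-b\|^2/n\ge\mu_y-\delta. \tag{$*$}$$

**Recovering the two vectors.** Fix a small $\delta>0$. Choose $L$ large and $\kappa$ small, so that a minimizer $a'$ at $(\rho-2\rho/L,r-\kappa)$ and the level $a=(1-1/L)a'$ are both within $\delta$ of $a_*$, and $\gamma(r+\rho a)\le\gamma_0$. Run the conversion at level $a$ and put $c=c_{L+1}$. The following bounds hold w.o.p., with constants $C$ that do not depend on $\delta,L,\kappa$.

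By Lemma 4.4 and $(*)$, no step aborts and $\big|\|u-c_i\|^2/n-\mu\big|\le C\delta$ for all $i$. Applying $(*)$ to $(c_i+c)/2$ and using the parallelogram law gives

$$\|c_i-c\|^2\le C\delta n .$$

Stack the residuals $R_i$ into $R$, and put $b=y-a\sigma^2R$. On batch $i$,

$$b-\Phi u=(1-a\sigma^2)\sigma w_i-a\sigma^2\Phi_i(u-c_i).$$

By Lemma 4.4(i) we may evaluate its norm as if $(\Phi_i,w_i)$ were independent of $(u,c_i)$. Thus

$$\|\Phi u-b\|^2/n\le\rho\big[(1-a_*\sigma^2)^2\sigma^2+a_*^2\sigma^4\mu\big]+C\delta=\mu_y+C\delta .$$

Both $c$ and $b$ are therefore nearly optimal. If $\psi$ is computed from the data and $\|\psi\|^2\le Cn$, then applying $(*)$ to $c\pm\sqrt\delta\,\psi$ gives $|\langle u-c,\psi\rangle|\le C\sqrt\delta\,n$. The same argument applies to $\Phi u-b$. With $\chi=\Phi c-b$, we obtain

$$\|\chi\|^2=\langle\Phi u-b,\chi\rangle-\langle u-c,\Phi^T\chi\rangle\le C\sqrt\delta\,n .$$

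Now sum (4.4) over $i$. The added noise has squared norm at most $C\delta n$, because $1-a\hat\nu_i\le C\delta$ and $\langle\xi_i,\xi_j\rangle/n\doteq\mathbf 1\{i=j\}$. Since $y-\Phi c=a\sigma^2R-\chi$, we conclude that

$$\big\|z_r+\Phi^T(y-\Phi c)/\sigma^2-(\hat z_L-\rho ac)\big\|^2\le C\sqrt\delta\,n . \tag{4.6}$$

Let $T$ be $(c,\hat z_L-\rho ac)$ rounded to multiples of $1/n$. Set $T=0$ on the negligible event that a step aborts or the pair has norm above $n$. Then $T$ has $e^{O(n\log n)}$ values. For small $\delta$, inequality (4.6) gives condition (a) of Lemma 4.5, and Lemma B.3(d) gives condition (b).

So some function of $T$ has negligible error. Off a negligible event, $T$ is a randomized function of $\hat z_L$ alone. By Lemma 4.4(i) we may replace $\hat z_L$ by $z_{r+\rho a}$. Up to a negligible event, the latter can be simulated from $x_{\gamma_0}$. This contradiction proves the claim.

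**Patching.** Cover $\mathcal K'$ by finitely many sets $\{\|F-F_j\|_\infty<\eta_j/4\}$, where $\eta_j$ is the radius given by the claim for $F_j$. Choose $\eta\le\min_j\eta_j$ so small that $d(F_{n,x},\mathcal K')\le\eta$ implies $\|F_{n,x}-F_j\|_\infty\le\eta_j/2$ for some $j$.

From $x_{\gamma_0}$ we can simulate $x_\gamma$ for $\gamma\le\gamma_0$, and so estimate $F_{n,x}(\gamma)$ by (B.1). Profiles are $2P$-Lipschitz. A finite grid of values of $\gamma$ thus gives an estimate $\hat F$ with $\|\hat F-F_{n,x}\|_\infty\le\min_j\eta_j/4$ w.o.p.

Use the estimator belonging to any $j$ with $\|\hat F-F_j\|_\infty\le3\eta_j/4$. When $d(F_{n,x},\mathcal K')\le\eta$, w.o.p. such a $j$ exists and $x$ lies in the set $H_n(\eta_j)$ for $F_j$. A union bound over $j$ completes the proof. □

## 5 Exchange Rates between the Two Noises

### 5.1 Results

**Theorem 5.1.** *Let $0<\rho<1$ and $\sigma,P>0$. Let $\mathcal O=(\rho,\sigma^2,0)$ be the system with observation noise only.*

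*(a) $\mathcal O\succeq_P(\rho',0,\sigma^2)$ if and only if $\rho'\le\rho$.*

*(b) $(\rho',0,\sigma^2)\succeq_P\mathcal O$ if and only if*

$$\rho'\ge\rho+\frac{\rho^2\beta}{(1+\beta)(1+(1-\rho)\beta)},\qquad\beta=\min\Big\{\frac P{\sigma^2},\frac1{\sqrt{1-\rho}}\Big\}.$$

*This holds for every $P$ if and only if $\rho'\ge2-2\sqrt{1-\rho}$.*

*(c) $(\rho,0,\sigma'^2)\succeq_P\mathcal O$ if and only if $\sigma'^2\le\sigma^2\big(1-\frac{\rho P}{P+\sigma^2}\big)$.*

**Corollary 5.1.** *Fix a class of sparse signals of bounded power, a fractional distortion $\alpha$, and a noise variance. Let $\rho_{\rm obs}$ and $\rho_{\rm smp}$ be the infimal rates for asymptotically reliable support recovery under the two noises. If either is less than one, then*

$$\rho_{\rm obs}\le\rho_{\rm smp}\le2-2\sqrt{1-\rho_{\rm obs}}.$$

### 5.2 Discussion

The corollary bounds the effect that [1] asks about, without requiring either threshold to be known. For example, $\rho_{\rm obs}=0.19$ forces $0.19\le\rho_{\rm smp}\le0.20$. In general the gap is at most $\rho_{\rm obs}^2/4+O(\rho_{\rm obs}^3)$, which agrees with the observation in [1] that the two noises behave alike for very sparse signals. The bounds are sharp over all tasks; we do not claim that support recovery attains them.

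Moving only part of the noise can hurt. If both variances are positive, (2.1) gives $N(0)>(\sigma_o^2+\sigma^2)/\rho$, whereas equality holds when one of them vanishes. At low power and $\rho<1$, a split noise budget is therefore strictly worse than either pure placement.

### 5.3 Proofs

For $\mathcal O$, equation (2.1) gives $N=(\sigma^2+(1-\rho)p)/\rho$, or equivalently $\rho=(p+\sigma^2)/(p+N)$. The effective noise of $(\rho',0,\sigma'^2)$ is at most this $N$ exactly when $\rho'\ge\sigma'^2/N+p/(p+N)$, that is, when

$$\rho'-\rho\ge\frac{\sigma'^2}N-\frac{\sigma^2}{p+N}. \tag{5.1}$$

The reverse comparison corresponds to the reverse inequality.

For $\sigma'=\sigma$, the right side of (5.1) is the fraction in (b) with $\beta=p/\sigma^2$. It is nonnegative and vanishes at $p=0$. It increases until $\beta=(1-\rho)^{-1/2}$, where it equals $(1-\sqrt{1-\rho})^2$, and then decreases. Theorems 3.1 and 4.1 give (a) and (b).

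For $\rho'=\rho$, inequality (5.1) reads $\sigma'^2\le\sigma^2(1-\rho p/(p+\sigma^2))$. This is most restrictive at $p=P$, which gives (c). The corollary follows because there are at most $2^n$ supports. □

## 6 Conclusions and Future Work

For signals of bounded power and answers of subquadratic length, the linear estimation error for white signals completely determines which of two sampling systems dominates the other. It places observation noise at rate $\rho$ between sampling noise at rates $\rho$ and $2-2\sqrt{1-\rho}$.

Three questions remain. Our proof preserves the positivity of the error exponent but not its value. It uses the power bound throughout, so it does not cover worst-case classes with unbounded amplitudes. Finally, we do not know whether the same order holds among efficient estimators.

## Appendix A: Facts about Negligible Events

The first lemma collects standard results [21, 23, 24].

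**Lemma A.1.**

*(a) If $k/n\to\varepsilon\ge0$, then $\chi^2(k)/n\doteq\varepsilon$.*

*(b) $\|\Phi\|\le2+\sqrt\rho$ w.o.p. If $\rho<1$, then $\Phi\Phi^T\succeq\frac14(1-\sqrt\rho)^2I$ w.o.p.*

*(c) A $K$-Lipschitz function of $\xi$ differs from its median by more than $d$ with probability at most $2e^{-d^2/2K^2}$. For closed $A$, $\mathbb P\{\xi\in A\}\,\mathbb P\{\operatorname{dist}(\xi,A)\ge d\}\le e^{-d^2/4}$.*

*(d) For bounded Lipschitz $\psi$, $\frac1n\operatorname{tr}\psi(\Phi^T\Phi)\doteq\int\psi\,d\mathrm{MP}$, where the Marchenko–Pastur law $\mathrm{MP}$ has upper edge $(1+\sqrt\rho)^2$. For $\sigma>0$ and $\tau$ as in (2.1), $\frac1n\operatorname{tr}(I+q\Phi^T\Phi/\sigma^2)^{-1}\doteq\tau/(q+\tau)$.*

**Lemma A.2.** *If $V$ has (conditional) density $p$, and $p'$ is any other (conditional) density, then $\mathbb P\{p'(V)\ge e^{\delta n}p(V)\}\le e^{-\delta n}$.*

*Proof.* Apply Markov's inequality to $p'(V)/p(V)$. □

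Two sequences of laws are *equivalent* if they have the same negligible events.

**Lemma A.3.** *If $\frac1n\log\frac{d\mathbb P}{d\mathbb Q}\doteq0$ under both laws, then they are equivalent. Applying a common Markov kernel preserves equivalence. Conditioning on an event of probability $e^{-o(n)}$ keeps negligible events negligible.*

*Proof.* For the first claim, use $\mathbb P(A)\le e^{\delta n}\mathbb Q(A)+\mathbb P\{d\mathbb P/d\mathbb Q>e^{\delta n}\}$ and symmetry. For the second, suppose $\mathbb QK(A)\le e^{-cn}$. Then $\{K(\cdot,A)>e^{-cn/2}\}$ is negligible under $\mathbb Q$, and hence under $\mathbb P$. The third claim is immediate. □

## Appendix B: Information Densities for Arbitrary Priors

Assume $\sigma>0$ and $\|x\|^2\le Pn$. Put

$$u=x+\sigma_ow_o\mathbf 1\{\|w_o\|\le2\sqrt n\},$$

so that $\|u\|^2\le Bn$. Replacing $y$ by $\Phi u+\sigma w$ changes the data only on a negligible event.

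Let $z_r=ru+W_r$, where $W$ is an independent Brownian motion in $\mathbb R^n$. Let $Y(t,r)$ consist of $z_r$ and $\lfloor tn\rfloor$ samples with their sampling vectors. The earlier path of $z$ can be simulated from $z_r$ by a Brownian bridge. Define

$$\iota(t,r)=\frac1n\log\frac{p(Y(t,r)\mid u)}{p(Y(t,r))},\qquad f_{n,u}(t,r)=\mathbb E[\iota(t,r)\mid u].$$

These also depend on $\sigma$, which we allow to vary.

**Lemma B.1.** *$\iota(t,r)\doteq f_{n,u}(t,r)$, and $f_{n,u}(t,r)$ is bounded uniformly in $n$ and $u$.*

*Proof.* With $v=u-u'$ and $u'$ integrated against the prior,

$$n\iota=-\log\int\exp\Big(-\frac{\|\Phi v\|^2}{2\sigma^2}-\frac{\langle w,\Phi v\rangle}\sigma-\frac r2\|v\|^2-\langle W_r,v\rangle\Big).$$

Here $\|v\|^2\le4Bn$, so $\iota$ has a uniformly bounded second moment given $u$. The convex set $\{\|\Phi\|\le C,\ \|w\|\le C\sqrt n\}$ has overwhelming probability for large $C$. On it, $n\iota$ is $O(\sqrt n)$-Lipschitz in the underlying standard Gaussian variables. Extend it to a globally Lipschitz function and use Lemma A.1(c). The second moment bound shows that the center of concentration is within $o(1)$ of the mean. □

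In particular, taking $t=0$ and $\sigma_o=0$,

$$-\tfrac1n\log p(x_\gamma)\doteq F_{n,x}(\gamma)+\tfrac12\log(2\pi e/\gamma). \tag{B.1}$$

An arbitrary prior may mix signals of very different kinds. The next definition separates them.

**Definition B.1.** A *piece* is a subsequence together with events $E_n$, determined by $(x,u)$, such that $\mathbb P(E_n)=e^{-o(n)}$ and, at each parameter value, $F_{n,x}$ and $f_{n,u}$ converge uniformly on $E_n$ to deterministic limits $F$ and $f$. A statement holds *on the piece* if it holds conditionally on $E_n$. Unless stated otherwise, densities and posterior means still refer to the original prior.

**Lemma B.2.** *(a) If $A_n$ is not negligible, then $\mathbb P(A_n\cap E_n)=e^{-o(n)}$ for some piece. Thus an event that is negligible on every piece is negligible.*

*(b) On a piece, $f(t,r)=\lim\frac1nI(u;Y(t,r)\mid E_n)$. This function is Lipschitz, nondecreasing and concave in each of $t$ and $r$, and $\partial_r^+f$ is nonincreasing in $t$. Moreover $F\in\mathcal K$ and $f(0,\cdot)=\tilde F$.*

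*Proof.* Pass to a subsequence on which $\mathbb P(A_n)=e^{-o(n)}$. Partition the pairs $(x,u)$ by the values of $F_{n,x}$ and $f_{n,u}$, to precision $1/k$, at the first $k$ rational parameter points. Let $k$ grow so slowly that there are $e^{o(n)}$ cells. Take for $E_n$ the cell containing the largest part of $A_n$. A further subsequence gives convergence at all rational points.

For any such events,

$$I(u;Y\mid E_n)=n\,\mathbb E[f_{n,u}\mid E_n]-\mathrm{KL}(\mathbb P_{Y|E_n}\|\mathbb P_Y),$$

and the divergence lies between $0$ and $\log(1/\mathbb P(E_n))=o(n)$. So the limits are limits of normalized mutual informations.

By the I-MMSE identity [25], these are concave in $r$, and locally Lipschitz in $r$ and $\sigma^{-2}$, uniformly in $n$. Their derivative in $r$ is at most $B/2$ and decreases as samples are added. The information in one more sample is at most $\frac12\log(1+B/\sigma^2)$, and it decreases as samples are added because they are conditionally i.i.d. The limit therefore extends continuously to all parameters. By data processing, $f_{n,u}$ is monotone in each parameter, so convergence holds everywhere. The same argument applies to $F$, and comparison with the linear estimator gives $F\in\mathcal K$.

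Finally, $z_s/s$ agrees w.o.p. with $x+\sigma_ow_o+W_s/s$, which is a copy of $x_{\gamma(s)}$. By Lemma A.2, used in both directions, their normalized log densities agree in the sense of $\doteq$. Applying (B.1) to each gives

$$f(0,s)+\tfrac12\log(2\pi e/s)=F(\gamma(s))+\tfrac12\log(2\pi e/\gamma(s)).$$

This says that $f(0,s)=\tilde F(s)$. □

**Lemma B.3.** *Let $\delta,\kappa>0$. On a piece, the following bounds hold w.o.p. All estimators and projections are randomized functions of $Y(t,r)$.*

*(a) If $r\ge\kappa$, then $c=\frac1\kappa\int_{r-\kappa}^r\mathbb E[u\mid Y(t,s)]\,ds$ satisfies $\|u-c\|^2/n\le2\partial_r^+f(t,r-\kappa)+\delta$.*

*(b) Any estimator $c$ satisfies $\|u-c\|^2/n\ge2\partial_r^+f(t,r)-\delta$.*

*(c) Any estimator $b$ satisfies $\|\Phi u-b\|^2/n\ge2(f^\kappa(t,r)-f(t,r))/\kappa-\delta$, where $f^\kappa$ has $\sigma^{-2}$ increased by $\kappa$.*

*(d) If $\|u-c\|^2/n\le2\partial_r^+f(t,r)+\delta$ w.o.p. and $\Pi$ is an orthogonal projection of rank $o(n)$, then $\|\Pi(u-c)\|^2/n\le2\delta$.*

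*Proof.* (a) Put $\hat u_s=\mathbb E[u\mid Y(t,s)]$. The likelihood ratio formula for a signal in white noise [26] gives

$$n\iota(t,r)-n\iota(t,r-\kappa)=\frac12\int_{r-\kappa}^r\|u-\hat u_s\|^2ds+\int_{r-\kappa}^r\langle u-\hat u_s,dW_s\rangle .$$

The martingale has quadratic variation at most $4B\kappa n$, so after division by $n$ it is $\doteq0$. Now use $\iota\doteq f$, Jensen's inequality, and concavity of $f$.

(b) Observe also $V=u+\xi/\sqrt\kappa$, which raises $r$ to $r+\kappa$. Let $p'$ be the density of $\mathcal N(c,I/\kappa)$. By Lemma A.2, for every $\delta'>0$, w.o.p.

$$n[f(t,r+\kappa)-f(t,r)]-\delta'n\le\log\frac{p(V\mid u)}{p'(V)}=\frac\kappa2\|u-c\|^2+\sqrt\kappa\,\langle\xi,u-c\rangle .$$

If $\|u-c\|^2>Bn$ there is nothing to prove. Otherwise the last term is at most $\delta'n$ w.o.p. Take $\kappa$ and then $\delta'$ small.

(c) Repeat this argument with $V=\Phi u+\xi/\sqrt\kappa$, which raises $\sigma^{-2}$ by $\kappa$.

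(d) With $V$ as in (b), the estimator $c+\Pi(V-c)$ has squared error

$$\|u-c\|^2-\|\Pi(u-c)\|^2+\|\Pi\xi\|^2/\kappa,$$

and $\|\Pi\xi\|^2/n\doteq0$. Apply (b) at $r+\kappa$ for small $\kappa$, using the right continuity of $\partial_r^+f$. □

**Lemma B.4.** *On a piece, $f=f_F$.*

*Proof.* Put $h(\mu)=\frac12\log(1+\mu/\sigma^2)$. We first show that

$$\partial_tf=h(2\partial_rf)\quad\text{almost everywhere}. \tag{B.2}$$

Fix a point of differentiability with $t,r>0$, and put $\mu=2\partial_rf$. Work under the law conditioned on $E_n$. Let $u'$ be an independent draw from the posterior of that law given $Y=Y(t,r)$. Use Lemma B.3(a), (b) and (d), with $\Pi$ the projection onto $u'-c$, and let $\kappa,\delta\to0$ slowly. This gives estimators $c$ with $\|c\|^2\le Bn$ such that, in probability,

$$\|u-c\|^2/n\to\mu,\qquad\langle u-c,u'-c\rangle/n\to0 .$$

Let $\phi$ be a new sampling vector. Let $\psi(\omega)$ be the characteristic function of $\langle\phi,u-c\rangle$ given $(Y,c,\phi)$. As in [27], integration over $\phi$ gives

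$$\mathbb E\big|\psi(\omega)-e^{-\mu\omega^2/2}\big|^2=\mathbb Ee^{-\omega^2\|u-u'\|^2/2n}-2e^{-\mu\omega^2/2}\,\mathbb Ee^{-\omega^2\|u-c\|^2/2n}+e^{-\mu\omega^2}\to0 .$$

The conditional law thus converges weakly, in probability, to $\mathcal N(0,\mu)$. By lower semicontinuity of mutual information and Fatou's lemma, the information in the new sample is at least $h(\mu)-o(1)$. It is at most $h(\mathbb E\|u-c\|^2/n)=h(\mu)+o(1)$, because the Gaussian law maximizes entropy at fixed variance. Concavity in the number of samples now gives (B.2).

The function $f_F$ is Lipschitz and has the same values as $f$ at $t=0$. It also satisfies (B.2), because the touching function used for (4.3) has gradient $(h(\mu),\mu/2)$.

Put $\Delta=|f-f_F|$. Almost everywhere $\partial_t\Delta=b\,\partial_r\Delta$, where

$$b=\int_0^1\frac{d\lambda}{\sigma^2+2\lambda\,\partial_r^+f+2(1-\lambda)\,\partial_r^+f_F}\in(0,\sigma^{-2}].$$

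Both functions are concave in $r$, so $b$ is nondecreasing in $r$. Integration by parts gives $\int_0^Mb\,\partial_r\Delta\,dr\le\sigma^{-2}\Delta(t,M)$ for every $M>0$. Hence

$$t\mapsto\int_0^{M-t/\sigma^2}\Delta(t,r)\,dr$$

is nonincreasing on $[0,M\sigma^2]$. It vanishes at $t=0$, so $\Delta=0$. □

## Bibliography

[1] G. Reeves, "Sparse signal sampling using noisy linear projections," Tech. Rep. UCB/EECS-2008-3, UC Berkeley, 2008.

[2] G. Reeves and M. Gastpar, "Differences between observation and sampling error in sparse signal reconstruction," in *Proc. IEEE Statistical Signal Processing Workshop*, 2007.

[3] S. Aeron, V. Saligrama, and M. Zhao, "Information theoretic bounds for compressed sensing," arXiv:0804.3439.

[4] E. Arias-Castro and Y. Eldar, "Noise folding in compressed sensing," arXiv:1104.3833.

[5] A. Tulino, G. Caire, S. Verdú, and S. Shamai, "Support recovery with sparsely sampled free random matrices," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

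[6] S. Oymak and B. Hassibi, "A case for orthogonal measurements in linear inverse problems," in *Proc. IEEE ISIT*, 2014.

[7] J. Ma, X. Yuan, and L. Ping, "On the performance of turbo signal recovery with partial DFT sensing matrices," arXiv:1503.05314.

[8] J. Ma, J. Xu, and A. Maleki, "Towards designing optimal sensing matrices for generalized linear inverse problems," arXiv:2111.03237.

[9] Y. Li, Z. Fan, S. Sen, and Y. Wu, "Random linear estimation with rotationally-invariant designs: Asymptotics at high temperature," arXiv:2212.10624.

[10] D. Guo and S. Verdú, "Randomly spread CDMA: Asymptotics via statistical physics," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[11] G. Reeves and H. Pfister, "The replica-symmetric prediction for compressed sensing with Gaussian matrices is exact," in *Proc. IEEE ISIT*, 2016.

[12] J. Barbier, M. Dia, N. Macris, and F. Krzakala, "The mutual information in random linear estimation," arXiv:1607.02335.

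[13] G. Reeves, "Additivity of information in multilayer networks via additive Gaussian noise transforms," arXiv:1710.04580.

[14] T. Dominguez and J.-C. Mourrat, *Statistical Mechanics of Mean-Field Disordered Systems: A Hamilton–Jacobi Approach*. EMS Press, 2024.

[15] L. Evans, *Partial Differential Equations*, 2nd ed. AMS, 2010.

[16] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[17] D. Blackwell, "Equivalent comparisons of experiments," *Ann. Math. Statist.*, vol. 24, 1953.

[18] O. Hansen and E. Torgersen, "Comparison of linear normal experiments," *Ann. Statist.*, vol. 2, 1974.

[19] V. Sharan, A. Sidford, and G. Valiant, "Memory-sample tradeoffs for linear regression with small error," in *Proc. ACM STOC*, 2019.

[20] E. Subag, "Free energy landscapes in spherical spin glasses," *Duke Math. J.*, vol. 173, 2024.

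[21] A. Tulino and S. Verdú, *Random Matrix Theory and Wireless Communications*. now Publishers, 2004.

[22] H. Strasser, *Mathematical Theory of Statistics*. de Gruyter, 1985.

[23] M. Ledoux, *The Concentration of Measure Phenomenon*. AMS, 2001.

[24] K. Davidson and S. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[25] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[26] T. Kailath, "A general likelihood-ratio formula for random signals in Gaussian noise," *IEEE Trans. Inf. Theory*, vol. 15, 1969.

[27] P. Diaconis and D. Freedman, "Asymptotics of graphical projection pursuit," *Ann. Statist.*, vol. 12, 1984.
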